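# The Optimal Size of Regularization with Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the size of a regularization term that minimizes the expected generalization error of a learning system with $m$ parameters and $n$ examples. The known second order formula for this size assumes that $m$ is fixed. We prove it uniformly for $m$ up to a small constant multiple of $n$, with an error $O(m^2/n)$ that cannot be reduced. The loss is smooth, but it need not be convex and the model need not be correct.

We then determine the cost of choosing the size from the examples. Throughout the same range, leave-one-out cross-validation loses $O(m/n^2)$ against the optimal size, and no estimator improves this order in the worst case. The network information criterion (NIC) loses $O(m/n^2+m^4/n^4)$. Its worst case has the optimal order exactly when $m=O(n^{2/3})$.

## 1 Introduction

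Murata [2001] expressed the optimal size of a regularization term through the bias and variance of the minimum training error estimator, and proposed to locate it with NIC (Murata et al. [1994]). Liang et al. [2009] developed the expansion of the generalization error to order $n^{-2}$ for general smooth regularizers and analyzed a plug-in choice of the size. Dæhlen et al. [2026] obtained limit distributions of tuned estimators. In these works the number $m$ of parameters is fixed.

When $m$ is proportional to $n$, cross-validated ridge regression has vanishing regret (Hastie et al. [2022]), and Stark and Dörnemann [2026] give the rate $O_P(n^{-1/2})$ for generalized cross-validation. Rahnama Rad et al. [2020] bound the error of cross-validation at a given size in generalized linear models. For ordered linear smoothers with Gaussian noise, aggregation has regret $O(1/n)$ (Bellec and Yang [2020]). For small $m$, however, the whole benefit of regularization is only $O(m^2/n^2)$, which bounds of these orders cannot detect.

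Here we obtain bounds of the correct order, without logarithmic factors, from fixed $m$ up to $m=\delta_0n$ for a small constant $\delta_0$. We differentiate the estimator with respect to weights on the examples, as in the higher order infinitesimal jackknife (Giordano et al. [2019]), and use leave-one-out arguments in the manner of El Karoui [2018]. Lin et al. [2024] study the related problem of bias correction in growing dimension. The additional ingredients are a moment recursion that controls the derivatives up to $m=\delta_0n$, and a cancellation in their sum over examples.

## 2 Bias and Variance with Many Parameters

Let $z_1,\dots,z_n$ be i.i.d. examples, let $d(z,\theta)$ be the pointwise loss, and let $\theta^*$ minimize $L(\theta)=E^Zd(Z,\theta)$ over $\Theta\subset\mathbb R^m$. For $\alpha\ge0$ put
$$
\bar\theta(\alpha)\in\operatorname*{argmin}_{\theta\in\Theta}\Big\{\sum_{i=1}^n d(z_i,\theta)+\alpha r(\theta)\Big\},\qquad R(\alpha)=E\,L(\bar\theta(\alpha)).
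\tag{1}
$$
All minimizers are chosen measurably. We assume that $d(z,\cdot)$ and $r$ are eight times continuously differentiable, and that the following conditions hold for some $K\ge1$.

**(A1)** $\Theta$ is compact and convex, and lies between the balls of radii $1/K$ and $K$ about $\theta^*$. On $\Theta$, $L(\theta)-L(\theta^*)\ge|\theta-\theta^*|^2/K$.

**(A2)** There are seminorms $|\cdot|_z$ on $\mathbb R^m$ and numbers $\rho(z)$ such that
$$
|\nabla d(z,\theta^*)u|\le\rho(z)|u|_z,\qquad
|\nabla^kd(z,\theta)[u_1,\dots,u_k]|\le K\prod_{j}|u_j|_z\quad(2\le k\le8),
$$
with $E\exp(\rho(Z)^2/K^2)\le2$ and $E\exp(|u|_Z^2/K^2)\le2$ for every unit vector $u$.

**(A3)** The operator norms of $\nabla r,\dots,\nabla^8r$ are at most $K$ on $\Theta$, and $|\nabla r(\theta^*)|\ge1/K$.

**(A4)** At least one of the following holds: (a) $|\nabla d(z,\theta)u|\le K|u|_z$ on $\Theta$; (b) $d$ is quadratic in $\theta$; (c) $m\le n^{1-1/K}$.

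For regression on a sub-Gaussian input $x$ one takes $|u|_z=|x\cdot u|$. Then logistic regression satisfies (A2) and (A4)(a), and least squares with sub-Gaussian residuals satisfies (A2) and (A4)(b). A perceptron with a fixed number of tanh hidden units, bounded weights, bounded targets and squared loss satisfies (A2) and (A4)(a) in any input dimension. For it, (A1) requires $\Theta$ to isolate one nondegenerate optimum.

Throughout, $C,c,\delta_0>0$ and the constants in $O(\cdot)$ depend only on $K$, and
$$
\delta=m/n\le\delta_0,\qquad\lambda=\alpha/n .
$$
With all derivatives taken at $\theta^*$, let $Q=\nabla^2L$ and
$$
V=Q^{-1}E[\nabla d\,\nabla d^\top]Q^{-1},\qquad
b=Q^{-1}\Big(E[\nabla^2d\,Q^{-1}\nabla d]-\tfrac12\nabla^3L[V,\cdot]\Big),
$$
where $\nabla^3L[V,\cdot]$ contracts two indices with $V$. For fixed $m$, $V/n$ and $b/n$ are the leading covariance and bias of $\bar\theta(0)$. The regularization term enters through
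$$
A=\nabla r^\top Q^{-1}\nabla r,\qquad B=2\,b\cdot\nabla r+\operatorname{tr}(V\nabla^2r).
\tag{2}
$$

## 3 Influence of Examples on Estimators

Write $\ell_i=d(z_i,\cdot)-L$ and $|\cdot|_i=|\cdot|_{z_i}$. For a small constant $\lambda_0$ and $s=(w,\lambda,\mu)\in[0,1]^n\times[0,\lambda_0]\times[-\frac12,0]$, define
$$
f_s=(1+\mu)L+\lambda r+\frac1n\sum_iw_i\ell_i,\qquad \Psi(s)=\min_\Theta f_s .
$$
Let $\theta(s)$ be the minimizer and $H(s)=\nabla^2f_s(\theta(s))$. The estimator (1) is $\theta(\mathbf1,\lambda,0)$. A superscript, as in $s^{i,t}$ or $w^{i,t}$, means that $w_i$ is replaced by $t$.

**Lemma 1** *For each $w$ there is an event $\Omega(w)$ of probability at least $1-Ce^{-cn}$ on which, for all $\lambda$ and $\mu$, the minimizer is unique and interior and the eigenvalues of $H(s)$ lie in $[c,C]$.*

The proof is in Appendix A. Quantities evaluated at $s$ are set to zero off $\Omega(w)$. We write $X\prec\sigma$ if
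$$
(E|X|^p)^{1/p}\le(Cp)^C\sigma\quad\text{for all }p\ge1,
$$
uniformly in $s$ and in all indices.

A *word* $J$ is a multiset of *letters*. A letter is $\lambda$, $\mu$ or an *index* $i\le n$, with $\partial_i=\partial/\partial w_i$. We write $\theta_J=\partial_J\theta$ and $\Psi_J=\partial_J\Psi$. In particular,
$$
\Psi_i=\ell_i(\theta)/n,\qquad\Psi_\lambda=r(\theta),\qquad\Psi_\mu=L(\theta).
\tag{3}
$$
Let $\sigma_J$ be the product of one factor $\sqrt m/n$ for each distinct index in $J$ and one factor $\delta$ for each further occurrence of an index. Thus $\sigma_\lambda=1$, $\sigma_{ii}=\delta\sqrt m/n$, and $\sigma_{ij}=m/n^2$ for $i\ne j$.

**Lemma 2** *For $1\le|J|\le5$ and every index $l\notin J$,*
$$
|\theta_J|\prec\sigma_J,\qquad|\theta_J|_l\prec\sigma_J .
$$
*Moreover $\Psi_J\prec\sigma_J/\sqrt m$ if $J$ contains an index, and $\Psi_J\prec1$ otherwise.*

The proof is in Appendix B. The gap between training error and cross-validation error is governed by
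$$
\Gamma_t(s)=\sum_i\Psi_{ii}(s^{i,t}),\qquad0\le t\le1 .
$$
The next bounds are smaller by a factor $\sqrt m$ than those obtained by summing Lemma 2 over $i$.

**Lemma 3** *For every index $j$ and $k=0,1,2$,*
$$
\partial_\lambda^k\partial_j\Gamma_t\prec\delta/n,\qquad\partial_\lambda\partial_j^2\Gamma_t\prec\delta^2/n .
$$

The proof is in Appendix C.

## 4 Choosing the Size of Regularization

Let $\alpha_{\rm opt}$ be any size with $R(\alpha_{\rm opt})\le\inf_{\alpha\ge0}R(\alpha)+e^{-n}$. The tolerance only ensures existence.

**Theorem 1** *Assume (A1)–(A4) and $1\le m\le\delta_0n$. Then $c\le A\le C$, $|B|\le Cm$, and for all $\alpha\ge0$*
$$
R(\alpha)-R(0)=\frac{A\alpha^2-2B\alpha}{2n^2}+O\Big(\frac{(\alpha+m)^3}{n^3}\Big).
\tag{4}
$$
*The optimal size satisfies*
$$
\alpha_{\rm opt}=\max\Big\{0,\ \frac{2\,b\cdot\nabla r+\operatorname{tr}(V\nabla^2r)}{\nabla r^\top Q^{-1}\nabla r}\Big\}+O\Big(\frac{m^2}{n}\Big).
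\tag{5}
$$

The proof is in Appendix D. If $B\ge cm$, the formula has relative error $O(m/n)$, so it is asymptotically exact whenever $m=o(n)$.

Theorem 1 of Murata [2001] has $b\cdot\nabla r$ in place of $2b\cdot\nabla r$. For fixed $m$ the factor 2 already appears in the expansion of Liang et al. [2009]. It can be checked with $d=e^\theta-z\theta$, $r=-\theta$ and $Z$ uniform on $\{0,2\}$. The interior solution is $\bar\theta=\log(\bar z+\lambda)$, and the slope of the risk in $\lambda$ is $\lambda-1/n$ to leading order. The optimal size therefore tends to $1$, whereas $b\cdot\nabla r/A=1/2$.

We now choose $\alpha$ from the examples. Let $\bar\theta^{(i)}(\alpha)$ be the estimator (1) with the $i$th summand deleted, and let $\hat L=n^{-1}\sum_id(z_i,\bar\theta(\alpha))$. Define
$$
\mathrm{CV}=\frac1n\sum_id(z_i,\bar\theta^{(i)}(\alpha)),\qquad
\mathrm{NIC}=\hat L+\frac1{n^2}\sum_i\nabla d(z_i,\bar\theta)^\top\bar H^{-1}\nabla d(z_i,\bar\theta).
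$$
Here $\bar H$ is $1/n$ times the Hessian of the objective in (1) at $\bar\theta$, and $\mathrm{NIC}=+\infty$ unless $\bar H$ is positive definite. The correction enters with its full weight, while Eq. (26) of Murata [2001] halves it. Let $\hat\alpha_{\rm CV}$ and $\hat\alpha_{\rm NIC}$ be global minimizers over $\alpha\ge0$, or $0$ if there is none.

**Theorem 2** *Under the assumptions of Theorem 1,*
$$
E\,L(\bar\theta(\hat\alpha_{\rm CV}))-\inf_\alpha R(\alpha)\le C\frac m{n^2},
\tag{6}
$$
$$
E\,L(\bar\theta(\hat\alpha_{\rm NIC}))-\inf_\alpha R(\alpha)\le C\Big(\frac m{n^2}+\frac{m^4}{n^4}\Big).
\tag{7}
$$
*Furthermore, for all $x>0$,*
$$
P\big(|\hat\alpha_{\rm CV}-\alpha_{\rm opt}|>xm/\sqrt n\big)\le Ce^{-x^c}+Ce^{-n^c}.
$$
*Against the best size for the given sample, $E[L(\bar\theta(\hat\alpha_{\rm CV}))-\inf_\alpha L(\bar\theta(\alpha))]\le C/n$.*

The proof is in Appendix E. If $B\ge cm$ and $m=o(n)$, the gain $R(0)-\inf R$ has order $m^2/n^2$, and cross-validation secures a fraction $1-O(1/m)$ of it.

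## 5 Examples

Three problems show that the orders in (5)–(7) are exact. Each satisfies (A1)–(A4) with an absolute constant $K$. All balls below are centered at the origin.

**Theorem 3** *Let $2\le m\le\delta_0n$.*

*(i) Let $Z\sim N(\theta^*,I)$, $d=\frac12|z-\theta|^2$ and $r=\frac12|\theta|^2$, on the ball of radius $101$. For every estimator $T$,*
$$
\sup_{1\le|\theta^*|\le100}\Big\{E\,L(T)-\inf_\alpha R(\alpha)\Big\}\ge c\frac m{n^2}.
$$

*(ii) For the same loss and noise, take $\theta^*=0$ and $r=\theta^1+\frac12\sum_{k\ge2}(\theta^k)^2$, on the unit ball. Then $B/A-\alpha_{\rm opt}\ge cm^2/n$.*

*(iii) Let $x\sim N(0,I)$ and $y\mid x\sim N(x\cdot\theta^*,\kappa^2)$, with $|\theta^*|=1$ and $\kappa$ a large absolute constant. Take $d=\frac12(y-x\cdot\theta)^2$ and $r=\frac12|\theta|^2$, on the ball of radius $2$. For $m\ge\sqrt n$, the left side of (7) is at least $cm^4/n^4-Cm/n^2$.*

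The proof is in Appendix F. Thus the asymptotic equivalence of cross-validation and information criteria (Stone [1977]) extends to the order of the worst case regret if and only if $m=O(n^{2/3})$.

## 6 Conclusion

Bias and variance determine the optimal size up to an error of order $m^2/n$. Not knowing that size costs order $m/n^2$ in generalization error, and leave-one-out cross-validation attains this order. NIC does so up to $m$ of order $n^{2/3}$. The results require smoothness, light tails and a nondegenerate optimum at which $\nabla r\neq0$. They do not cover the $l_1$ penalty or ratios $m/n$ above $\delta_0$.

## A Proof of Lemma 1

Subtracting $d(z,\theta^*)$ from the loss changes no minimizer, so assume $d(z,\theta^*)=0$. By (A1) and (A2), $L$ has bounded derivatives. After replacing $|u|_z$ by $|u|_z+|u|$ and enlarging $K$, the centered losses $\ell_i$ also satisfy (A2) and (A4).

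We choose small constants $\tau,\lambda_0,\varepsilon,\delta_0$ in this order. Constants written $C_K,c_K$ do not depend on these choices, and no constant depends on the final reduction of $\delta_0$. Note that $n\ge1/\delta_0$ is large.

Put $\rho_i=\rho(z_i)$ and $N_i=\sup_{|u|=1}|u|_i$. The supremum of a seminorm on the sphere is at most twice its maximum on a $\frac12$-net of at most $5^m$ points. Hence $N_i\prec\sqrt m$. Let $\Omega(w)$ be the event that
$$
\sum_{i\in S}|u|_i^2\le C_K\Big(|S|\log\frac{en}{|S|}+\varepsilon n\Big)\ \text{ for all }S\ne\emptyset,\ |u|=1,\qquad\sum_i\rho_i^2\le C_Kn,
\tag{8}
$$
$$
\sup_\Theta\Big|\frac1n\sum_iw_i\ell_i\Big|\le\varepsilon,\qquad\Big\|\frac1n\sum_iw_i\nabla^2\ell_i(\theta^*)\Big\|\le\varepsilon .
\tag{9}
$$

For fixed $u$ and $|S|=k$ we have $P(\sum_S|u|_i^2>K^2x)\le2^ke^{-x}$, and likewise for the $\rho_i$. Take $x=2k\log(en/k)+\varepsilon n$ and a union bound over the net and over $S$. Then (8) fails with probability at most $Ce^{-cn}$. It implies
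$$
\frac1n\sum_i|u|_i^2\le C_K|u|^2,\qquad N_i^2\le C_K\varepsilon n .
\tag{10}
$$
Since $|\nabla\ell_i(\theta)u|\le(\rho_i+K|\theta-\theta^*|_i)|u|_i$, the first average in (9) is $C_K$-Lipschitz on (8). Both $\ell_i(\theta)$ and $\nabla^2\ell_i(\theta^*)[u,u]$ are centered and sub-exponential. Bernstein's inequality on nets of $(C_K/\varepsilon)^m$ points now gives $P(\Omega(w))\ge1-Ce^{-cn}$.

Work on $\Omega(w)$, and let $h=\theta-\theta^*$ with $|h|\le\tau$. By (10), at most $C_K\tau n$ indices have $|h|_i>\sqrt\tau$. Applying (8) to them gives, for unit $u$,
$$
\frac1n\sum_i\big|(\nabla^2\ell_i(\theta)-\nabla^2\ell_i(\theta^*))[u,u]\big|
\le\frac{C_K}n\sum_i\min(1,|h|_i)|u|_i^2\le C_K(\sqrt\tau+\varepsilon).
$$
So $\|\nabla^2f_s-(1+\mu)Q\|\le C_K(\sqrt\tau+\lambda_0+\varepsilon)$ on this ball. As $Q\succeq(2/K)I$, the eigenvalues of $\nabla^2f_s$ there lie in $[c_K,C_K]$.

By (A1) and (9), every global minimizer satisfies $|h|^2/(2K)\le\varepsilon+\lambda K|h|$. Hence
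$$
|\theta(s)-\theta^*|\le C_K(\sqrt\varepsilon+\lambda)\le\tau/2,
\tag{11}
$$
and the minimizer is unique and interior. ∎

**Conventions.** By the implicit function theorem, $\theta(s)$ is smooth, and its derivatives of order at most six are bounded by $n^C$ on $\Omega(w)$. Condition (9) is convex in $w$, so the events at the ends of a segment imply those along it.

Call an event *negligible* if its probability is at most $Ce^{-n^c}$. A variable that is $\prec n^C$ and vanishes off a negligible event is $\prec n^{-k}$ for each fixed $k$. We may therefore argue on the intersection of polynomially many events $\Omega(w)$. Expressions involving several points are set to zero off the corresponding intersection.

If $w_l=0$, omitting example $l$ from (8) gives a larger event that is independent of $z_l$, and the proof above holds on it. Thus $\theta(s)$ and $\theta_J(s)$ for $l\notin J$ agree, off a negligible event, with polynomially bounded vectors independent of $z_l$. We call such vectors *free of $z_l$*. Conditioning on the other examples gives two facts.

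**(F1)** If $u$ is free of $z_l$ and $|u|\prec\sigma$, then $|u|_l\prec\sigma$.

**(F2)** If $\vartheta,u_1,\dots,u_k$ are free of $z_l$, then $\nabla^k\ell_l(\vartheta)[u_1,\dots,u_k]$ has mean zero, up to an error smaller than any power of $n$.

## B Proof of Lemma 2

**First derivatives.** Put $f_a=\partial_af_s$, which is $r$, $L$ or $\ell_a/n$. Then $H\theta_a=-\nabla f_a$. Let $\tilde\rho_l=\rho_l+K|\theta(s)-\theta^*|_l$, so that $|\nabla\ell_l(\theta(s))u|\le\tilde\rho_l|u|_l$. At $s^{l,0}$ we have $\tilde\rho_l\prec1$ by (F1). Strong convexity gives
$$
|\theta(s)-\theta(s^{l,0})|\le C|\nabla\ell_l(\theta(s^{l,0}))|/n\prec\sqrt m/n .
$$
Multiplying by $N_l\prec\sqrt m$ shows that $\tilde\rho_l\prec1$ at every $s$. Hence $|\theta_a|\prec\sigma_a$ for every letter $a$.

**A counting rule.** Put $\sigma_I^l=\sqrt m\,\sigma_I$ if $l\in I$, and $\sigma_I^l=\sigma_I$ otherwise. This charges $\delta$ for every occurrence of $l$. Since $\sqrt m/n\le\delta$, we have $\sigma_I\sigma_{I'}\le\sigma_{II'}$ and $\sigma^l_I\sigma^l_{I'}\le\sigma^l_{II'}$.

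A *term for $J$* is a vector
$$
\nabla^{k+1}f_s(\vartheta)[u_1,\dots,u_k,\cdot]\quad\text{or}\quad\nabla^{k+1}f_a(\vartheta)[u_1,\dots,u_k,\cdot],\qquad k\ge1,\ \vartheta\in\Theta .
$$
Its factors are attached to the blocks, possibly empty, of a partition of $J$ in the first case and of $J\setminus a$ in the second. Here $J\setminus a$ removes one occurrence of $a$.

*Suppose the factor attached to each block $I$ satisfies $|u|\prec\sigma_I$ and $|u|_l\prec\sigma_I^l$ for all $l$. Then the term has norm $\prec\sigma_J$.*

To see this, split $f_s$ into its summands.

- Those from $L$ and $r$ are bounded by the product of the Euclidean norms.
- Those from $\ell_l$ with $l\notin J$, applied to a unit vector $h$, total at most $n^{-1}\sum_l\zeta_l|h|_l$ with $\zeta_l\prec\sigma_J$. By (10) this is at most $C_K(n^{-1}\sum_l\zeta_l^2)^{1/2}\prec\sigma_J$.
- Each of the boundedly many summands with $l\in J$ is $\prec(\sqrt m/n)\sigma_J^l\le\sigma_J$ in the first case, and $\prec(\sqrt m/n)\sigma^l_{J\setminus l}=\sigma_J$ in the second.

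The rule therefore also applies to any part of the summands. The next lemma handles the summands whose factors are not yet controlled.

**Lemma 4** *Let $0\le q\le5$, and let $y(s)$ be a vector whose derivatives up to order $q+1$ are bounded by $n^C$. Suppose that either $y=\theta$ and $q=1$, or $|\theta_a|_l\prec\sigma_a$ is known for $l\ne a$. Assume:*

*(i) $|y_I(s^{l,0})|_l\prec\sigma_I$ for $|I|=q$ and $l\notin I$.*

*(ii) For $|J|=q+1$, $|y_J|\le\xi\sigma_J+C_K\sum_{a\in J}(T_a+T'_a)$ with $\xi\prec1$. Here, with $I=J\setminus a$,*
$$
T_a=\Big(\frac1n\sum_{k\notin I}|\theta_a|_k^2\,|y_I|_k^2\Big)^{1/2},\qquad T'_a=\frac{N_a}n|y_I|_a .
$$
*The term $T_a$ is absent under (A4)(b), and $T_a'$ is present only if $a$ is an index outside $I$.*

*Then $|y_I|_l\prec\sigma_I$ for $|I|=q$ and $l\notin I$, and $|y_J|\prec\sigma_J$ for $|J|=q+1$.*

*Proof.* Put $X_{I,k}=|y_I|_k/\sigma_I$ and $Y_{a,k}=|\theta_a|_k/\sigma_a$, and define
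$$
x_p=1+\sup_{s,\ |I|=q,\ k\notin I}EX_{I,k}^p+\sup_{s,\ a,\ k\ne a}EY_{a,k}^p .
$$
Initially we know only that $x_p\le n^{Cp}$. Fix $|I_0|=q$ and $l\notin I_0$. Let $J=I_0l$ and $\beta=N_l\sqrt m/n$. By (10), $\beta^2\le C_K\varepsilon\le1$. Integration in $w_l$ gives
$$
X_{I_0,l}(s)\le X_{I_0,l}(s^{l,0})+\int_0^1\frac{\beta\,|y_J(s^{l,t})|}{\sigma_J}\,dt .
\tag{12}
$$
Insert (ii). We have $\beta T'_a/\sigma_J=N_lN_aX_{I,a}/n\le C_K\varepsilon X_{I,a}$, and
$$
\beta T_a/\sigma_J\le\Big(\sum_{k\notin I}\omega_kX_{I,k}^2\Big)^{1/2},\qquad\omega_k=\beta^2Y_{a,k}^2/n .
$$

We claim that $\sum_k\omega_k\le C_K\varepsilon$ off a negligible event. By (10) the sum is at most $C_K\beta^2|\theta_a|^2/\sigma_a^2$, which suffices for $a=\lambda,\mu$. For an index $a$ it is at most $C_K(N_l|\nabla\ell_a|/n)^2$. Under (A4)(a) this is at most $C_K\varepsilon^2$. Under (A4)(c) it is $\prec\delta^2\le n^{-2/K}$, so it exceeds $\varepsilon$ only on a negligible event. This proves the claim.

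For $p\ge4$, Jensen's inequality now gives
$$
(\beta T_a/\sigma_J)^p\le(C_K\varepsilon)^{p/2-1}\sum_{k\notin I}\omega_kX_{I,k}^p .
$$
For $k=a$ use $\omega_a\le1$. For $k\neq a$ use $\omega_k\le Y_{a,k}^2/n$ and $Y^2X^p\le Y^{p+2}+X^{p+2}$. The last sum then has mean at most $2x_{p+2}$.

Take $p$th moments in (12). Negligible events contribute at most $n^{Cp}e^{-n^c}\le(Cp)^{Cp}$. The variables $Y_{a,k}$ with $k\ne a$ are either among the $X_{I,k}$ or already bounded. So for small $\varepsilon$,
$$
x_p\le(Cp)^{Cp}+C_K^p\varepsilon^{p/2-1}x_{p+2}\le(Cp)^{Cp}+2^{-p}x_{p+2}\qquad(p\ge4).
$$
After $j$ iterations the remainder is at most $2^{-j^2}n^{C(p+2j)}$, which tends to zero. Since $p+2j\le\max(2p,4j)$,
$$
x_p\le\sum_{j\ge0}2^{-j^2}\big\{(2Cp)^{2Cp}+(4Cj)^{4Cj}\big\}\le(C'p)^{C'p}.
$$
This is the first assertion. Together with $|\theta_a|_a^2/n\prec\delta\sigma_a^2$ for an index $a$, it gives $T_a,T_a'\prec\sigma_J$, and hence the second. ∎

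**Induction.** Let $1\le q\le5$. Suppose the Euclidean bounds of Lemma 2 hold up to length $q$, and the seminorm bounds up to length $q-1$. For $l\in I$ we always have $|\theta_I|_l\le N_l|\theta_I|\prec\sigma_I^l$.

Apply $\partial_J$ with $|J|=q+1$ to $\nabla f_s(\theta(s))=0$. Since $f_s$ is affine in $s$, $-H\theta_J$ is a sum of boundedly many terms for $J$, with factors $\theta_I$, $|I|\le q$. The counting rule covers every summand except those requiring $|\theta_I|_k$ with $|I|=q$ and $k\notin I$. With $I=J\setminus a$, these are
$$
\frac{w_k}n\nabla^3\ell_k[\theta_a,\theta_I,\cdot]\quad(k\notin I),\qquad\frac1n\nabla^2\ell_a[\theta_I,\cdot]\quad(a\notin I).
\tag{13}
$$
By (10) they contribute at most $C_K(T_a+T_a')$, and the first kind vanishes under (A4)(b). Thus (ii) holds, and (i) follows from (F1). Lemma 4 completes the step.

Finally, differentiate (3). If $j\in J$, then $\Psi_J=n^{-1}\partial_{J\setminus j}\ell_j(\theta)\prec\sigma^j_{J\setminus j}/n=\sigma_J/\sqrt m$. If $J$ has no index, the bounded derivatives of $L$ and $r$ give $\Psi_J\prec1$. ∎

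## C Proof of Lemma 3

Fix $t$, write $\theta=\theta(s)$, and put
$$
\vartheta_i=\theta(s^{i,t}),\quad v_i=\theta_i(s^{i,t}),\quad u_i=\theta_{ii}(s^{i,t}),\quad
\Delta_i=\vartheta_i-\theta=\int_{w_i}^t\theta_i(s^{i,t'})\,dt',\quad U=\sum_iu_i .
$$

**Step 1: $|\partial_J(HU)|\prec\delta\sigma_J$ for $|J|\le3$.** If $i\in J$, then $\partial_J(Hu_i)$ is a sum of terms for the word $iiJ$. It is therefore $\prec\delta^2\sigma_J$, and there are at most three such $i$.

For $i\notin J$ let $f^{-i}=f_s-w_i\ell_i/n$. Differentiate the stationarity equation twice in $w_i$ at $s^{i,t}$, and add $(H(s)-H(s^{i,t}))u_i$. This gives $H(s)u_i=P_i+P_i'/n$, where
$$
\begin{aligned}
P_i&=-\nabla^3f^{-i}(\vartheta_i)[v_i,v_i,\cdot]-\int_0^1\nabla^3f^{-i}(\theta+\nu\Delta_i)[\Delta_i,u_i,\cdot]\,d\nu,\\
P_i'&=-t\nabla^3\ell_i(\vartheta_i)[v_i,v_i,\cdot]-2\nabla^2\ell_i(\vartheta_i)v_i+\big(w_i\nabla^2\ell_i(\theta)-t\nabla^2\ell_i(\vartheta_i)\big)u_i .
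\end{aligned}
$$
Let $I\subset J$, and let $u$ be one of $v_i,u_i,\Delta_i$. Lemma 2 gives $|\partial_Iu|\prec(\sqrt m/n)\sigma_I$, and $|\partial_Iu|_l\prec(\sqrt m/n)\sigma_I^l$ for $l\ne i$. The point $\theta+\nu\Delta_i$ is a convex combination of $\theta$ and $\vartheta_i$, so its derivatives obey Lemma 2. Since $f^{-i}$ does not contain $\ell_i$, the counting rule gives $|\partial_JP_i|\prec(m/n^2)\sigma_J$. These bounds sum to at most $\delta\sigma_J$.

Next, $|\partial_Iv_i|_i$ and $|\partial_Iu_i|_i$ are $\prec\delta\sigma_I$. Hence $|\partial_JP_i'\cdot h|\le\zeta_i|h|_i$ for all $h$, with $\zeta_i\prec\delta\sigma_J$. By (10) and the Cauchy–Schwarz inequality, $|n^{-1}\sum_{i\notin J}\partial_JP_i'|\prec\delta\sigma_J$.

**Step 2: $|U_I|_l\prec\delta\sigma_I^l$ for $|I|\le2$.** Step 1 gives $|U|\prec\delta$. Apply Lemma 4 to $y=U/\delta$ for $q=0,1,2$ in turn.

For (i), $\partial_I(U-u_l)$ is free of $z_l$ at $w_l=0$, while $|\partial_Iu_l|\le|\partial_Iu_l|_l\prec\delta^2\sigma_I$. So (F1) applies.

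For (ii), $\partial_J(Hy)-Hy_J$ is a sum of terms for $J$, each with one factor $y_I$, $|I|\le q$. The summands not covered by the counting rule are those in (13), with $y_I$ in place of $\theta_I$. Step 1 bounds $\partial_J(Hy)$. Lemma 4 therefore gives the claim for $l\notin I$. For $l\in I$, multiply the Euclidean bound by $N_l$.

**Step 3.** The $j$th summand of $\Gamma_t$ does not depend on $w_j$. By (3),
$$
n\,\partial_j\Gamma_t=\nabla\ell_j(\theta)(U-u_j)+\sum_{i\ne j}\Big\{\nabla^2\ell_j(\vartheta_i)[v_i,v_i]+\int_0^1\nabla^2\ell_j(\theta+\nu\Delta_i)[\Delta_i,u_i]\,d\nu\Big\}.
$$
Apply $\partial_J$ with $J=\emptyset$, $\lambda$, $\lambda\lambda$ or $\lambda j$. The first term is $\prec\delta\sigma_J^j$, by Step 2 and $|\partial_\lambda^ku_j|_j\prec\delta^2$. Each summand in braces is $\prec(m/n^2)\sigma^j_J$ by Lemma 2. Hence $\partial_J\partial_j\Gamma_t\prec(\delta/n)\sigma_J^j$, as claimed. ∎

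## D Proof of Theorem 1

We regard all criteria as functions of $\lambda$ and work on $\Omega=\Omega(\mathbf1)\cap\bigcap_i\Omega(\mathbf1^{i,0})$. For $\lambda\le\lambda_0$ let $F(\lambda)=L(\bar\theta(n\lambda))=\Psi_\mu(\mathbf1,\lambda,0)$, and let $M$ be CV or NIC. Write $\bar F=E[F;\Omega]$ and $\bar M=E[M;\Omega]$. The event $\Omega$ does not depend on $\lambda$, so these means may be differentiated. Also $R(n\lambda)=\bar F(\lambda)+O(e^{-cn})$.

**Representation of the criteria.** At $(\mathbf1^{i,t},\lambda,(t-1)/n)$, the function $nf_s$ is the objective in (1) with weight $t$ on example $i$. By (3), $(\partial_i+n^{-1}\partial_\mu)\Psi=d(z_i,\theta)/n$. Therefore
$$
\mathrm{CV}=\hat L+\int_0^1D_t\,dt,\qquad\mathrm{NIC}=\hat L+D_1,
\tag{14}
$$
where
$$
D_t(\lambda)=-\sum_i\Big(\Psi_{ii}+\frac2n\Psi_{i\mu}+\frac1{n^2}\Psi_{\mu\mu}\Big)\Big(\mathbf1^{i,t},\lambda,\frac{t-1}n\Big).
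$$
By Lemma 2, $D_t$, $D_t'$ and $D_t''$ are $\prec\delta$. At $(\mathbf1,\lambda,0)$ we have $\Psi=\hat L+\lambda\Psi_\lambda$, and so
$$
\hat L'=-\lambda\Psi_{\lambda\lambda},\qquad-\Psi_{\lambda\lambda}=\nabla r^\top H^{-1}\nabla r\ge c_K .
\tag{15}
$$

**Means.** Let $\Phi$ be $\partial_\lambda\Gamma_t$, or $\Psi_J$ for a word $J$ in $\lambda,\mu$ of length at most three. By (F2), $\partial_j\Phi$ has mean zero at $w_j=0$. Raising $w_j$ from zero therefore changes $E\Phi$ by $O(\sup_sE|\partial_j^2\Phi|)$. Raise the weights one at a time. Lemmas 2 and 3 give
$$
E\Psi_J(w,\lambda,\mu)=\Psi_J(0,\lambda,\mu)+O(\delta),\qquad
E\partial_\lambda\Gamma_t(\mathbf1,\lambda,\mu)=E\partial_\lambda\Gamma_t(0,\lambda,\mu)+O(\delta^2).
\tag{16}
$$
The function $\Psi(0,\lambda,\mu)$ is deterministic, with derivatives bounded by $C_K$, and equals $\lambda r(\theta^*)-A\lambda^2/(2+2\mu)+O(\lambda^3)$. At the origin, $-\Psi_{\lambda\lambda}=\Psi_{\lambda\lambda\mu}=A$ and $\Psi_{\lambda\mu\mu}=0$. Conditions (A1)–(A3) give $c_K\le A\le C_K$. For small $\lambda_0$ and $\delta_0$, (14)–(16) thus yield
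$$
c\le\bar F''\le C,\qquad c\le\bar M''\le C\qquad\text{on }[0,\lambda_0].
\tag{17}
$$

Lemma 2 gives $\Psi_{\lambda iii}\prec\delta^2/n$ and $\Psi_{\lambda\lambda ii},\Psi_{\lambda\mu ii}\prec\delta/n$. So for $|\mu|\le1/n$,
$$
E\partial_\lambda\Gamma_t(0,\lambda,\mu)=nE\Psi_{\lambda11}(0,0,0)+O(\delta(\delta+\lambda)).
$$
Now $n^2\Psi_{11}=-\nabla\ell_1^\top H^{-1}\nabla\ell_1$. With $v=Q^{-1}\nabla r$, at the origin we have $\theta_\lambda=-v$ and $\partial_\lambda H=\nabla^2r-\nabla^3L[v]$. Consequently
$$
n^2\Psi_{\lambda11}=2\nabla\ell_1^\top Q^{-1}\nabla^2\ell_1\,v+\nabla\ell_1^\top Q^{-1}(\nabla^2r-\nabla^3L[v])Q^{-1}\nabla\ell_1 .
$$
The mean of the right side is $B$. Since $\Psi_{\lambda11}\prec\delta/n$, we get $|B|\le Cm$.

For the other parts of $D_t'$, (F2) and Lemma 2 give $E\Psi_{\lambda i\mu}=O(\delta/n)$, and (16) gives $E\Psi_{\lambda\mu\mu}=O(\delta+\lambda)$. Hence, uniformly in $t$,
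$$
ED_t'=-B/n+O(\delta(\delta+\lambda)),\qquad\bar M'=A\lambda-B/n+O((\delta+\lambda)^2).
\tag{18}
$$

By (F2), the mean of $\mathrm{CV}'$ is $E\Psi_{\lambda\mu}(\mathbf1^{1,0},\lambda,-1/n)$. Raising $w_1$ to one changes this by $O(\delta/n)$. Raising $\mu$ to zero then changes it by $O((\delta+\lambda)/n)$, and the result is $\bar F'$. Using (14) and (18) to pass from CV to NIC, we obtain
$$
|\bar M'-\bar F'|\le C\gamma(\delta+\lambda),\qquad\gamma=1/n\ \text{ for CV},\quad\gamma=\delta\ \text{ for NIC}.
\tag{19}
$$
In particular $\bar F'=A\lambda-B/n+O((\delta+\lambda)^2)$. Integration gives (4) for $\lambda\le\lambda_0$. For larger $\lambda$, (4) holds because $L$ is bounded.

**Location of the optimum.** Comparing the objectives at two sizes shows that $r(\bar\theta)$ is nonincreasing and $\hat L$ is nondecreasing on $[0,\infty)$. On $\Omega$, (3) and (15) then give $r(\bar\theta(n\lambda))\le r(\bar\theta(0))-c_K\lambda_0$ for all $\lambda\ge\lambda_0$. By (11), (A1) and (A3), for small $\varepsilon$,
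$$
L(\bar\theta(n\lambda))\ge L(\bar\theta(0))+c_K\lambda_0^2\qquad(\lambda\ge\lambda_0).
\tag{20}
$$
Let $\lambda_1$ minimize $\bar F$ on $[0,\lambda_0]$. By (17) and (20),
$$
\inf R=\bar F(\lambda_1)+O(e^{-cn}),\qquad\alpha_{\rm opt}=n\lambda_1+O(e^{-cn}).
\tag{21}
$$

We use an elementary comparison. Let $x_1$ and $x_2$ minimize differentiable functions $\varphi$ and $\psi$ on an interval, with $\varphi''\ge c$, and put $\eta=|\varphi'(x_2)-\psi'(x_2)|$. Then
$$
|x_2-x_1|\le2\eta/c,\qquad\varphi(x_2)-\varphi(x_1)\le2\eta^2/c .
\tag{22}
$$
Indeed $\psi'(x_2)(x_2-x_1)\le0$, so
$$
\varphi(x_2)-\varphi(x_1)+\tfrac c2(x_2-x_1)^2\le\varphi'(x_2)(x_2-x_1)\le\eta|x_2-x_1| .
$$
Take $\varphi=\bar F$ and $\psi=A\lambda^2/2-B\lambda/n$. Then $x_2=\max(0,B/(nA))=O(\delta)$ and $\eta=O(\delta^2)$, which proves (5). ∎

## E Proof of Theorem 2

**Fluctuations.** Suppose that, for each $j$, $\Phi$ differs by $\prec\sigma$ from a variable independent of $z_j$. Its Doob martingale differences $\xi_j$ are then $\prec\sigma$. Burkholder's inequality $\|\sum\xi_j\|_p\le Cp(\sum\|\xi_j\|_p^2)^{1/2}$ for $p\ge2$ gives $\Phi-E\Phi\prec\sigma\sqrt n$.

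Lowering $w_j$ to zero shows that $\Psi_{\lambda\lambda}$, $\Psi_{\lambda\mu}$ and their $\lambda$-derivatives satisfy this hypothesis with $\sigma=1/n$.

For $D_t$, $D_t'$ and $D_t''$ it holds with $\sigma=\delta/n$. First delete the $j$th summand, which is $\prec\delta/n$, and then lower $w_j$ to zero. Lemma 3 controls the change in the $\Psi_{ii}$ part. By Lemma 2, the other parts change by $\prec\sqrt m/n^2\le\delta/n$.

Now use $\sup|\varphi|\le|\varphi(0)|+\int|\varphi'|$. There is $\xi\prec1$ such that on $\Omega$, for all $\lambda\le\lambda_0$ simultaneously,
$$
|M'-\bar M'|\le\xi\frac{\delta+\lambda}{\sqrt n},\qquad|F'-\bar F'|\le\frac\xi{\sqrt n},\qquad|M'-\hat L'|\le\xi\delta .
\tag{23}
$$

**Localization.** We have $M\ge\hat L$ for all $\lambda\ge0$. For NIC this is clear. For CV, comparing the objectives with and without example $i$ gives $d(z_i,\bar\theta^{(i)})\ge d(z_i,\bar\theta)$. By (15) and monotonicity, $M(\lambda)\ge\hat L(0)+c_K\lambda_0^2$ for $\lambda\ge\lambda_0$.

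On the other hand, $M(0)-\hat L(0)$ has mean $O(\delta)$ and fluctuation $\prec\delta/\sqrt n$. For small $\delta_0$, the global minimizer $\hat\lambda$ therefore exists and lies in $[0,\lambda_0)$ off a negligible event. On that event redefine $\hat\lambda=0$. If $\hat\lambda>0$, then $M'(\hat\lambda)=0$, so (15) and (23) give $\hat\lambda\prec\delta$.

**Regret.** Let $\lambda_2$ minimize $\bar M$ on $[0,\lambda_0]$. Apply (22) with $\psi=M$, first for $\varphi=\bar M$ and then for $\varphi=\bar F$. By (19) and (23),
$$
|\hat\lambda-\lambda_2|\prec\frac\delta{\sqrt n},\qquad
|\hat\lambda-\lambda_1|\prec\frac\delta{\sqrt n}+\gamma\delta,\qquad
\bar F(\hat\lambda)-\bar F(\lambda_1)\prec\frac{\delta^2}n+\gamma^2\delta^2 .
\tag{24}
$$
Since $\lambda_2$ is deterministic, $(F-\bar F)(\lambda_2)$ has mean zero. By (23) and (24), it differs from $(F-\bar F)(\hat\lambda)$ by $\prec\delta/n$. With (21) this yields
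$$
E\,L(\bar\theta(n\hat\lambda))-\inf R=E\bar F(\hat\lambda)-\bar F(\lambda_1)+O(\delta/n).
\tag{25}
$$
Now (24) gives (6) and (7), and the tail bound follows by Markov's inequality.

Finally, (17) and (23) give, for $\lambda\le\lambda_0$,
$$
F(\lambda)-F(\lambda_1)\ge c(\lambda-\lambda_1)^2-\xi|\lambda-\lambda_1|/\sqrt n\ge-C\xi^2/n .
$$
Together with (20) and (6), this proves the last assertion. ∎

## F Proof of Theorem 3

**(i)** The estimator is the projection of $\bar z/(1+\lambda)$ onto $\Theta$, and projection does not increase the error. Put $Y=|\theta^*|^{-2}$ and $\varphi(y)=\delta/(1+\delta y)$. The choice $\lambda=\delta Y$ gives
$$
2\{\inf R-L(\theta^*)\}\le\varphi(Y).
$$

We use the van Trees inequality (Gill and Levit [1995]). For a compactly supported $C^1$ prior density $\psi^2$ with $\mathcal I=4\int|\nabla\psi|^2<\infty$, every estimator has Bayes risk $E|T-\theta^*|^2\ge m^2/(nm+\mathcal I)$. Following the use of Dirichlet eigenfunctions as priors (Bickel [1981]), take
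$$
\psi(\theta)\propto|\theta|^{1-m/2}\sin\big(\tfrac12\sqrt m\log|\theta|\big),\qquad1\le|\theta|\le e^{2\pi/\sqrt m}<100,
$$
and zero elsewhere. On this shell $-4\Delta\psi=((m-2)^2+m)|\theta|^{-2}\psi$. With $\bar y=EY\ge10^{-4}$, integration by parts gives
$$
\mathcal I=(m^2-3m+4)\bar y\le(m^2-m)\bar y .
$$
The Bayes risk is therefore at least $\varphi((1-1/m)\bar y)\ge\varphi(\bar y)+\delta^2\bar y/(4m)$.

The range of $Y$ has length at most $4\pi/\sqrt m$, and $\varphi''\le2\delta^3$. Hence $E\varphi(Y)\le\varphi(\bar y)+4\pi^2\delta^3/m$. The prior mean of the regret is at least
$$
\frac{\delta^2}{2m}\Big(\frac{\bar y}4-4\pi^2\delta\Big)\ge c\frac m{n^2}.
$$

**(ii)** Here $A=1$, $b=0$ and $B=m-1$. Put $\delta'=(m-1)/n$. Solving (1) explicitly gives
$$
\bar F'(\lambda)=\lambda-\delta'(1+\lambda)^{-3}+O(e^{-cn}).
$$
The root of $\lambda(1+\lambda)^3=\delta'$ satisfies $\delta'-\lambda\ge3\lambda^2\ge c\delta^2$. The claim follows from (21).

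**(iii)** Here $A=1$ and $B=\kappa^2m$. Let $e_i=y_i-x_i\cdot\bar\theta$ and $h_i=x_i^\top\bar H^{-1}x_i/n$. On $\Omega$ the deleted residual is $e_i/(1-h_i)$, so for $\lambda\le\lambda_0$
$$
\mathrm{CV}-\mathrm{NIC}=\frac1n\sum_ie_i^2\chi(h_i),\qquad\chi(h)=\tfrac12(1-h)^{-2}-\tfrac12-h .
$$
Since $\sqrt n\le m\le\delta_0n$, standard Gaussian tail bounds give the following off a negligible event. The eigenvalues of $n^{-1}\sum x_ix_i^\top$ lie in $[\frac12,2]$, every $|x_i|^2$ lies in $[m/2,2m]$, and the least squares residuals have mean square at least $\kappa^2/2$. For all $\lambda\le\lambda_0$ it follows that
$$
\frac\delta6\le h_i\le4\delta,\qquad h_i'=-\frac{|\bar H^{-1}x_i|^2}n\le-\frac\delta{18},
$$
$$
S^2:=\frac1n\sum_ie_i^2\ge\frac{\kappa^2}2,\qquad\frac1n\sum_i(e_i')^2\le2|\bar H^{-1}\bar\theta|^2\le32 .
$$
For $h\le\frac12$ we have $\chi'(h)\ge3h$ and $0\le\chi(h)\le4h^2$. Hence, with an absolute constant $C_0$ and $\kappa$ large enough,
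$$
(\mathrm{CV}-\mathrm{NIC})'\le\delta^2(-S^2/36+C_0S)\le-\delta^2 .
$$

Take $M=\mathrm{NIC}$. By (18) and (22), $\lambda_2=\kappa^2\delta+O(\delta^2)$ is interior, so $\bar M'(\lambda_2)=0$. Taking means in the last display and using (19) for CV gives
$$
\bar F'(\lambda_2)\le-\delta^2/2+C\delta/n\le-\delta^2/4 .
$$
The point $\lambda_1$ is also interior, so $\lambda_1-\lambda_2\ge c\delta^2$ by (17). Using (17) and (24),
$$
E\bar F(\hat\lambda)-\bar F(\lambda_1)\ge cE(\hat\lambda-\lambda_1)^2\ge c\delta^4-C\delta^2/n .
$$
Substitution in (25) completes the proof. ∎
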